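\documentclass[12pt]{amsart}

\usepackage{amsfonts,amsmath,amssymb,enumitem,fullpage}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dQ}{\mathbb{Q}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sR}{\mathsf{R}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}

\title[Identifying the mean coefficient of an RCAR process]
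{On the number of consecutive observations that identify the mean of serially dependent autoregressive coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an RCAR$(p)$ process, $p \geq 2$, with Gaussian noise and uniformly contracting coefficients independent of the noise. The coefficients have memory $m$, meaning that their conditional mean is constant more than $m$ steps ahead. We prove that the law of $k$ consecutive observations identifies their mean if and only if $k \geq m+p+1$. The same threshold holds for $m$-dependent coefficients when $m \geq p$. Already for $m=1$, the usual quasi-likelihood and two-stage estimators are therefore inconsistent for some models of the class.
\end{abstract}

\maketitle

\section{Introduction and Motivations}
\label{SecIntro}

The subject of this paper is the estimation of $\theta = \dE[A_t]$ in the random coefficient autoregression of order $p$,
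\begin{equation}
\label{RCAR}
X_t = \sum_{j=1}^{p} A_{j,t}\, X_{t-j} + \varepsilon_t,
\end{equation}
where the vectors $A_t = (A_{1,t}, \ldots, A_{p,t})^T$ form a stationary sequence independent of the noise. We call the model \emph{classical} when these vectors are i.i.d. Many consistent procedures are then available, some of them developed for $p=1$: the least squares, two-stage and quasi-maximum likelihood (QMLE) estimators of \cite{NQ82}, see also \cite{AHS06,BHL09}, the weighted least squares of \cite{Sch96}, and the empirical likelihood of \cite{HP14}. Each of them is built on averages of functions of $p+1$ consecutive observations.

Pro\"ia and Soltane argued that the coefficients of a time series have little reason to be serially independent. For MA(1) coefficients, they showed that least squares generally converges to a wrong value, first for $p=1$ in \cite{PS18} and then for any order in \cite{PS20}. For $p=1$ they removed the bias by means of two autocorrelations. For higher orders, \cite{PS20} asks for a consistent estimator, proposes to try a QMLE or a two-stage procedure, and presents MA(1) coefficients as a case study for arbitrary finite memory.

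We determine how far such a correction can go. Say that the coefficients have \emph{memory} $m$ if
\begin{equation}
\label{Memory}
\dE[A_t \mid A_s,\ s \leq t-m-1] = \theta.
\end{equation}
This holds for every $m$-dependent sequence, in particular for an MA$(m)$ with i.i.d.\ innovations, and it forces the autocovariances to vanish beyond lag $m$. Take $p \geq 2$, Gaussian noise and uniformly contracting coefficients. We show that every classical model whose coefficient law has a density component bounded below on some ball has a \emph{twin} of memory $m$: the two models have different values of $\theta$, yet $m+p$ consecutive observations have exactly the same law in both. One more observation always identifies $\theta$. Thus no choice of weights or of quasi-likelihood based on $p+1$ observations is robust to all coefficients of memory one, and no fixed number of observations covers all finite memories. For $p=1$, on the contrary, two observations suffice whatever the dependence.

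The closest negative results that we know come from econometrics. The mean of a time-invariant random coefficient may fail to be identified in a short dynamic panel when the errors are only restricted in conditional mean \cite{Cha22,Lee25}. Identification also fails in triangular and simultaneous systems with random coefficients \cite{HHM17,Mas18}, whereas period-specific exogenous covariates can yield it in dynamic panels \cite{TY26}. Here the noise is i.i.d.\ with a known law, the two models must be stationary on the whole line with a prescribed memory, and we obtain the exact threshold.

Our construction starts from a differential operator in the coefficients that annihilates the density of the observations, in the spirit of John's equation for the X-ray transform \cite{Joh38}. The resulting local perturbation is made stationary by a sum over disjoint intervals. The positivity argument for this sum is that of \cite{She85,SS05}, and the idea of defining a finitely dependent process through algebraic marginals goes back at least to \cite{AGKV89}. Section \ref{SecRes} gives the hypotheses and the results. Section \ref{SecIll} explains the simplest case and lists what remains open. The proofs are in Section \ref{SecPro}, and two computational lemmas are left to the Appendix.

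\section{Influence of the memory on the identification of the mean}
\label{SecRes}

Set $\Phi_t = (X_t, \ldots, X_{t-p+1})^T$, so that $X_t = A_t^T \Phi_{t-1} + \varepsilon_t$. In every model considered, $(\varepsilon_t)$ is i.i.d., integrable and centered, while $(A_t)$ is strictly stationary, ergodic, independent of $(\varepsilon_t)$, and satisfies
\begin{equation}
\label{Stable}
\Vert A_t \Vert_1 \leq \rho
\end{equation}
for some constant $\rho < 1$. Two solutions of \eqref{RCAR} driven by the same coefficients and noise after time $t$ then satisfy
\begin{equation}
\label{Contract}
\Vert \Phi_{t+L} - \Phi'_{t+L} \Vert_\infty \leq \rho^{\lfloor L/p \rfloor}\, \Vert \Phi_t - \Phi'_t \Vert_\infty.
\end{equation}
Backward iteration therefore gives a unique stationary solution, which is causal and ergodic, as in \cite{Bra86}. With Gaussian noise it has moments of all orders.

The coefficients are \emph{$m$-dependent} if $(A_s)_{s \leq 0}$ and $(A_s)_{s > m}$ are independent. We say that \emph{$k$ observations identify $\theta$} in a class if any two models of the class with the same law of $(X_1, \ldots, X_k)$ have the same $\theta$. Finally, let
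\begin{equation*}
V_1 = \{ \Delta \in \dR^p : \Delta_1 = 0 \} \qquad \text{and} \qquad V_m = \dR^p \quad (m \geq 2).
\end{equation*}

We begin with the positive result, which is the easier one. It consists in localizing least squares near the origin, using $m$ more lags in the weight than in the regression. For $\delta > 0$, let $w_t$ be the indicator of $\{ \max_{1 \leq i \leq m+p} \vert X_{t-i} \vert \leq \delta \}$ and
\begin{equation*}
\widehat{\theta}_n(\delta) = \bigg( \sum_{t=1}^n w_t\, \Phi_{t-1} \Phi_{t-1}^T \bigg)^{-1} \sum_{t=1}^n w_t\, \Phi_{t-1} X_t.
\end{equation*}

\begin{prop}
\label{PropUpper}
Assume that the coefficients have memory $m$ and that $\varepsilon_0$ has a bounded, continuous and positive density. Then $\widehat{\theta}_n(\delta)$ converges a.s.\ to a limit $\theta(\delta)$ determined by the law of $m+p+1$ consecutive observations, and
\begin{equation*}
\lim_{\delta \to 0} \theta(\delta) = \theta.
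\end{equation*}
\end{prop}

Our main result shows that none of these observations can be spared.

\begin{thm}
\label{ThmTwin}
Let $p \geq 2$, $m \geq 1$ and $\varepsilon_0 \sim \cN(0,1)$. Let $\mu$ be a probability measure on $\{ \Vert a \Vert_1 \leq \rho \}$, with mean $\theta^0$, which is bounded below by a positive multiple of Lebesgue measure on some open ball. For every sufficiently small $\Delta \in V_m$, there is a stationary mixing sequence of coefficients, with values in the support of $\mu$, such that
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item it has memory $m$ and mean $\theta^0 + \Delta$;
\item $(X_1, \ldots, X_{m+p})$ has the same law as in the classical model with coefficient law $\mu$.
\end{enumerate}
\end{thm}

For $m \geq 2$ the mean can be moved in every direction, so that no nonzero linear combination of $\theta_1, \ldots, \theta_p$ is identified. Condition \eqref{Memory} only restricts conditional means, but the twin can also be made exactly independent at long lags.

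\begin{thm}
\label{ThmDep}
For each $p \geq 2$ there is $\rho_p > 0$ with the following property. If, in Theorem \ref{ThmTwin}, we also have $\rho \leq \rho_p$ and $\mu(\{0\}) \geq 1/2$, then the coefficients can be chosen to be $\max(m,p)$-dependent, in addition to \textnormal{(i)} and \textnormal{(ii)}.
\end{thm}

\begin{cor}
\label{CorSharp}
Among the models with $\cN(0,1)$ noise satisfying \eqref{Stable}, for any fixed $0 < \rho < 1$, the smallest number of observations that identify $\theta$ is
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $m+p+1$ for coefficients of memory $m$, if $p \geq 2$ and $m \geq 1$;
\item $m+p+1$ for $m$-dependent coefficients, if $m \geq p \geq 2$;
\item $2$ if $p=1$, with or without a restriction on the memory.
\end{enumerate}
\end{cor}

In a panel of independent trajectories of length at most $m+p$, the data have the same law under a classical model and under its twin. Every estimator then has mean error at least $\Vert \Delta \Vert/2$ under one of them, whatever the number of trajectories. For a single long trajectory, the consequence is as follows.

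\begin{cor}
\label{CorEst}
In the setting of Theorem \ref{ThmTwin}, let $k \leq m+p$ and let $\widehat{\vartheta}_n$ minimize
\begin{equation*}
\frac{1}{n} \sum_{t=1}^n c(\vartheta;\, X_t, \ldots, X_{t-k+1})
\end{equation*}
over a compact metric parameter set, where $c$ is measurable, and continuous in $\vartheta$. Assume that, in the classical model, $\sup_\vartheta \vert c \vert$ is integrable and the expected criterion has a unique minimizer $\vartheta^0$. Then $\widehat{\vartheta}_n \to \vartheta^0$ a.s.\ under the twin as well. In particular, a component of $\widehat{\vartheta}_n$ that is consistent for $\theta$ in the classical model is inconsistent under every twin with $\Delta \neq 0$.
\end{cor}

With $m=1$ and $k=p+1$, this covers weighted least squares and the usual QMLE, under their standard conditions of consistency. The same proof applies to a second stage whose criterion depends continuously on such a first-stage estimator.

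\begin{rem}
The restriction $\Delta_1 = 0$ for $m=1$ is necessary. Let $f_A$ be the Gaussian density of $\Phi_{t-1}$ given the coefficients. The law of $p+1$ observations determines the continuous functions $\dE[f_A(y)]$ and $\sum_j y_j\, \dE[A_{j,t} f_A(y)]$. Take $y = (x,0,\ldots,0)$, divide the second function by $x$, and integrate both in $x$. The integral of $f_A(x,0,\ldots,0)$ only depends on $(A_s)_{s \leq t-2}$, so the ratio of the two results is $\theta_1$ by \eqref{Memory}.
\end{rem}

\begin{rem}
\label{RemNoise}
Some hypothesis on the noise is needed in Theorem \ref{ThmTwin}. If $\varepsilon_0$ is uniform on $[-1,1]$ and $\rho \leq 1/3$, then $\vert X_t \vert \leq 3/2$ and $\vert A_t^T \Phi_{t-1} \vert \leq 1/2$. The density of $\Phi_{t-1}$ given the coefficients is thus equal to $2^{-p}$ on $[-1/2,1/2]^p$. Least squares restricted to this cube is consistent for every memory.
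\end{rem}

\section{Illustration and Perspectives}
\label{SecIll}

The mechanism is easiest to see for $p=2$ and $m=1$. We observe $(X_0,X_1,X_2) = (y,x,x')$, but not $X_{-1}$. Given the coefficients and $y$, the variable $X_1$ has a Gaussian density $g$ with mean $ry$ and variance $v$. Because $X_{-1}$ is hidden, the two coordinates of $A_1$ can move $r$ and $v$ separately. Moreover,
\begin{equation*}
y\, \partial_x g = -\partial_r g \qquad \text{and} \qquad x\, \partial_x g = -(1 + r\, \partial_r + 2v\, \partial_v)\, g.
\end{equation*}
Write $A_2 = (a,b)^T$ and let $\varphi$ be the standard normal density. By these two identities, the operator
\begin{equation*}
\sN = \partial_b\, (1 + r\, \partial_r + 2v\, \partial_v) - \partial_a\, \partial_r
\end{equation*}
annihilates the conditional density $g(x)\, \varphi(x' - ax - by)$. On the other hand, $\sN 1 = \sN a = 0$ and $\sN b = 1$. Let $\chi$ be a smooth bump function and $\sN^*$ the formal adjoint. Adding $\sN^* \chi$ to the density of $(r,v,a,b)$ shifts the mean of $b$ by $\int \chi$ and leaves the law of the three observations unchanged. The proof has to carry such an identity across $m$ time steps, and then to perform the perturbation at all times at once without lengthening the memory.

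Our results have several limits. The shift $\Delta$ is small, and we do not determine the largest shift compatible with a given law of $m+p$ observations. The twins are not constructed as moving averages of independent i.i.d.\ sequences, so we do not exclude an estimator that exploits that particular form of the model in \cite{PS20}. For $m$-dependent coefficients with $1 \leq m < p$, Proposition \ref{PropUpper} applies, but we do not know whether $m+p+1$ is still minimal. Finally, in view of Remark \ref{RemNoise}, it would be interesting to know which noise laws share the Gaussian threshold.

\section{Technical proofs}
\label{SecPro}

\subsection{Proof of Proposition \ref{PropUpper}}

Let $k = m+p$ and let $f$ be the density of the noise. Given the whole sequence $A$, the vector $(X_{t-1}, \ldots, X_{t-k})$ has density
\begin{equation*}
f_A(y) = \dE\bigg[ \prod_{i=1}^k f\Big( y_i - \sum_{j=1}^p A_{j,t-i}\, y_{i+j} \Big) \,\bigg\vert\, A \bigg],
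\end{equation*}
where $y_l$ stands for $X_{t-l}$ when $l > k$. It is positive, continuous and bounded by $\Vert f \Vert_\infty^k$. At $y=0$, the factors with $i \leq m$ are equal to $f(0)$. Hence $f_A(0)$ only depends on $(A_s)_{s \leq t-m-1}$, and \eqref{Memory} gives $\dE[A_t f_A(0)] = \theta\, \dE[f_A(0)]$. By the ergodic theorem, and since $\varepsilon_t$ is centered and independent of the past,
\begin{equation*}
\theta(\delta) = \dE[w_t \Phi_{t-1} \Phi_{t-1}^T]^{-1}\, \dE[w_t \Phi_{t-1} X_t] = \dE[w_t \Phi_{t-1} \Phi_{t-1}^T]^{-1}\, \dE[w_t \Phi_{t-1} \Phi_{t-1}^T A_t].
\end{equation*}
Divide the last two expectations by $2^k \delta^{k+2}/3$ and rescale $y$ by $\delta$. By dominated convergence, they tend to $\dE[f_A(0)]\, I_p$ and $\dE[A_t f_A(0)]$ respectively. \qed

\subsection{Proof of Theorem \ref{ThmTwin}}

Until the end of the proof of Theorem \ref{ThmDep}, $\dP$ and $\dE$ refer to the classical model. We set $q = m+1$ and $\cA_t = \sigma(A_s,\, s \leq t)$. For a set $G$ of times, $\dE_G$ denotes integration of the coordinates $(A_s)_{s \in G}$ with respect to $\mu$, the others being fixed, and $\dE_s = \dE_{\{s\}}$. These operators commute.

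Given the coefficients, $\Phi_0$ is a centered Gaussian vector whose covariance $\Sigma_0$ is a function of $(A_s)_{s \leq 0}$. Its diagonal entries are at most $(1-\rho)^{-2}$. Its determinant is at least 1, since each successive conditional variance is at least 1. Thus $\Sigma_0$ stays in a compact convex set $\cK$ of positive definite matrices. By \eqref{Contract}, if two pasts share their last $L$ coefficients, then
\begin{equation}
\label{Forget}
\Vert \Sigma_0 - \Sigma'_0 \Vert = O(\rho^{L/p}),
\end{equation}
uniformly in these pasts. We call a measurable function $h$ of $(A_s)_{s \leq q}$ \emph{admissible} if
\begin{enumerate}[label=(\alph*)]
\item for some $C > 0$ and $0 < \gamma < 1$, we have $\vert h \vert \leq C$, and $h$ varies by at most $C \gamma^L$ when its last $L$ arguments are fixed;
\item $\dE_q h = 0$;
\item $\dE_1 h$ does not depend on $(A_s)_{s \leq 0}$;
\item $\dE[h\, \psi(X_{2-p}, \ldots, X_q)] = 0$ for every bounded measurable $\psi$.
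\end{enumerate}
Observe that $\psi$ has $m+p$ arguments. Admissible functions form a vector space, on which we define $\Delta(h) = \dE[h A_q]$. The theorem rests on two propositions.

\begin{prop}
\label{PropNull}
Every vector of $V_m$ is equal to $\Delta(h)$ for some admissible function $h = H(A_1, \ldots, A_q; \Sigma_0)$, where $H$ is bounded and uniformly Lipschitz in $\Sigma_0 \in \cK$.
\end{prop}

\begin{proof}
Let $g_q$ be the density of $(X_1, \ldots, X_q)$ given $\cA_0$, given $(A_1, \ldots, A_q) = (a_1, \ldots, a_q)$ and given $y = (X_0, \ldots, X_{2-p})$. It depends on $\cA_0$ through $\Sigma = \Sigma_0$ only, and is written out in Appendix \ref{AppOp}. Fix $2 \leq j \leq p$. With the operators of Lemma \ref{LemOp}, set
\begin{equation*}
\sN = \partial_{a_{j,q}}\, \sP_{m,m} - \partial_{a_{1,q}}\, \sP_{m,q-j}.
\end{equation*}
We have $g_q = g_m\, \varphi(e_q)$ with $e_q = x_q - \sum_i a_{i,q}\, x_{q-i}$, so that
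\begin{equation}
\label{Null}
\sN g_q = e_q\, \varphi(e_q)\, (x_{q-j}\, x_m^2 - x_m\, x_m\, x_{q-j})\, K_m\, g_m = 0.
\end{equation}

Let $B$ be the ball in the hypothesis on $\mu$. Lebesgue measure on $B$ has a bounded density $\ell$ with respect to $\mu$. Take a smooth probability density $\chi$ with compact support in $B^q \cap \{ a_{p,1} \neq 0 \}$, and define
\begin{equation*}
\nu_\Sigma = \sN^* \chi \qquad \text{and} \qquad h = \nu_{\Sigma_0}(A_1, \ldots, A_q) \prod_{s=1}^q \ell(A_s).
\end{equation*}
For any smooth function $F$ of $(a_1, \ldots, a_q)$,
\begin{equation}
\label{Adjoint}
\dE[h\, F(A_1, \ldots, A_q) \mid \cA_0] = \int \nu_{\Sigma_0} F = \int \chi\, \sN F.
\end{equation}
The function $\nu_\Sigma(a)$ is smooth in $(a,\Sigma)$ and vanishes for $a$ outside the support of $\chi$. This gives the Lipschitz property and, by \eqref{Forget}, condition (a). If $F$ does not depend on $a_q$, then $\sN F = 0$. Hence $\int \nu_\Sigma\, \mathrm{d}a_q = 0$, which gives (b). If $F$ does not depend on $a_1$, then $\sN F$ does not depend on $\Sigma$, by the form of the operators in Lemma \ref{LemOp}. Hence $\int \nu_\Sigma\, \mathrm{d}a_1$ does not depend on $\Sigma$, which gives (c). By \eqref{Null}, $\int \nu_\Sigma\, g_q\, \mathrm{d}a = 0$ for all values of the observations, and (d) follows by conditioning on $\cA_0$ and $y$.

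It remains to compute $\Delta(h)$. Let $u_1, \ldots, u_p$ be the canonical basis of $\dR^p$. By \eqref{Adjoint} and \eqref{Mass},
\begin{equation*}
\Delta(h) = \int \chi\, \Gamma\, \pi_m\, (\pi_m\, u_j - \pi_{q-j}\, u_1).
\end{equation*}
The polynomials $\pi_1, \ldots, \pi_m$ and $a_{p,1}$ are simultaneously nonzero on a dense open subset of $B^q$, where $\Gamma \neq 0$ as well. Let $\chi$ concentrate at a point of this subset and let $j$ vary. The linear span of the vectors $\Delta(h)$ is closed, so it contains the hyperplane orthogonal to $(\pi_m, \pi_{m-1}, \ldots, \pi_{q-p})$. For $m=1$, this hyperplane is $V_1$. For $m \geq 2$, the ratio $\pi_m/\pi_{m-1}$ varies with $a_{1,m}$. We then obtain two distinct hyperplanes, which span $\dR^p$.
\end{proof}

\begin{prop}
\label{PropGlue}
Let $h$ be admissible, the constant $C$ in \textnormal{(a)} being small enough in terms of $\gamma$ and $m$. There is a stationary mixing sequence of coefficients, with values in the support of $\mu$, satisfying \textnormal{(i)} and \textnormal{(ii)} of Theorem \ref{ThmTwin} with $\Delta = \Delta(h)$. For $M \geq m$, this sequence is $M$-dependent provided that
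\begin{enumerate}[label=\textnormal{(e)}]
\item for every interval $G \subset (-\infty, q]$ of $M$ times, $\dE_G h$ does not depend on $(A_s)_{s < \min G}$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Construction.} Let $h_t$ be the translate of $h$ whose last argument is $A_t$. Decompose it as $h_t = \sum_{L \geq q} h_{t,L}$, where
\begin{equation*}
h_{t,q} = \dE_{(-\infty,\, t-q]}\, h_t \qquad \text{and} \qquad h_{t,L} = \dE_{(-\infty,\, t-L]}\, h_t - \dE_{(-\infty,\, t-L+1]}\, h_t \quad (L > q).
\end{equation*}
We also write $h_I = h_{t,L}$ for $I = [t-L+1, t]$. This function only depends on $(A_s)_{s \in I}$. It integrates to zero in its last coordinate by (b), and in its first coordinate if $L > q$. By (a), $\vert h_{t,q} \vert \leq C$ and $\vert h_{t,L} \vert \leq C \gamma^{L-1}$ for $L > q$. Fix $1 < \lambda < 1/\gamma$ and take $C$ so small that
\begin{equation*}
\sum_{L \geq q} \lambda^{L-1}\, \Vert h_{t,L} \Vert_\infty \leq 1 - \lambda^{-1}.
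\end{equation*}
Set $Z_t = 1$ for $t \leq 0$ and
\begin{equation}
\label{Rec}
Z_t = Z_{t-1} + \sum_{L \geq q} h_{t,L}\, Z_{t-L} \qquad (t \geq 1).
\end{equation}
If $Z_s \geq Z_{s-1}/\lambda > 0$ for all $s < t$, then $Z_{t-L} \leq \lambda^{L-1} Z_{t-1}$, and \eqref{Rec} gives $Z_t \geq Z_{t-1}/\lambda$. Thus every $Z_t$ is positive. Since $\dE_t Z_t = Z_{t-1}$, there is a law $\dQ$ for the coefficients which has density $Z_t$ on $\cA_t$ for all $t$. Under $\dQ$, we keep the noise independent of the coefficients.

\emph{Stationarity and dependence.} Iterating \eqref{Rec} shows that $Z_t$ is the absolutely convergent sum of the products $\prod_I h_I$ over all families of disjoint intervals of length at least $q$ with right ends in $[1,t]$. Fix a finite set $S \subset [1,t]$ and integrate the coordinates outside $S$. The factors integrate separately. A factor gives zero unless the right end of $I$ is in $S$ and, when $\vert I \vert > q$, the left end is in $S$ too. Call such intervals \emph{$S$-intervals}. The density of $(A_s)_{s \in S}$ under $\dQ$, with respect to $\mu^{\otimes S}$, is therefore
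\begin{equation}
\label{Marginal}
D_S = \sum \prod_I \dE_{I \setminus S}\, h_I,
\end{equation}
where the sum runs over the families of disjoint $S$-intervals, the empty family included. This formula commutes with translations, so $(A_t)_{t \geq 1}$ is stationary under $\dQ$. Its stationary extension to $\dZ$ is the sequence we are looking for.

Suppose that $S = S_1 \cup S_2$, where the interval $G$ of times strictly between $\max S_1$ and $\min S_2$ has at least $m$ elements. Every $S_1$-interval is then disjoint from every $S_2$-interval. Any other $S$-interval has its left end in $S_1$ and its right end in $S_2$. Consequently, $D_S - D_{S_1} D_{S_2}$ is the sum of the terms of \eqref{Marginal} that contain an interval crossing $G$. Their number is bounded in terms of $\vert S \vert$, and each of them is $O(\gamma^{\vert G \vert})$. This proves mixing. If (e) holds and $\vert G \vert \geq M$, the two terms defining a crossing $h_I$ have the same image under $\dE_G$. Then $\dE_G h_I = 0$ and $D_S = D_{S_1} D_{S_2}$, which proves $M$-dependence.

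\emph{Memory and mean.} By (c), $\dE_{t-m}\, h_{t,L} = 0$ for $L > q$. Multiplying \eqref{Rec} by $A_t$, we obtain
\begin{equation*}
\dE[A_t Z_t \mid \cA_{t-q}] = \theta^0 Z_{t-q} + \dE[A_t\, h_{t,q}]\, Z_{t-q} = (\theta^0 + \Delta(h))\, Z_{t-q}.
\end{equation*}
Under $\dQ$, the conditional mean of $A_t$ given $\cA_{t-q}$ is thus $\theta^0 + \Delta(h)$ for all $t \geq 1$. In the stationary extension, the same holds given any finite number of coordinates up to time $t-q$, and then given all of them by martingale convergence. This is (i).

\emph{Law of the observations.} Let $W_t = (X_{t-m-p+1}, \ldots, X_t)$. We show by induction on $t$ that $\dE[Z_t\, \psi(W_t)] = \dE[\psi(W_t)]$ for all bounded measurable $\psi$. This is clear for $t \leq 0$. For $t \geq 1$, write
\begin{equation*}
Z_t = 1 + \sum_{s=1}^t \sum_{L \geq q} h_{s,L}\, Z_{s-L}.
\end{equation*}
Since $s - L \leq t-q$, the product $h_{s,L}\, \psi(W_t)$ is a function of $\Phi_{s-L}$ and of the coefficients and noise after time $s-L$. The latter are independent of $(Z_{s-L}, \Phi_{s-L})$ under $\dP$. By the induction hypothesis, the weight $Z_{s-L}$ does not change the law of $\Phi_{s-L}$. It can therefore be removed, and
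\begin{equation*}
\dE[(Z_t - 1)\, \psi(W_t)] = \sum_{s=1}^t \sum_{L \geq q} \dE[h_{s,L}\, \psi(W_t)] = \sum_{s=1}^t \dE[h_s\, \psi(W_t)].
\end{equation*}
Now $W_t$ is a function of $W_s$ and of the coefficients and noise after time $s$. Integrating the latter, we see from (d) that each term is zero. Hence $W_t$ has its classical law under $\dQ$ for every $t$. Finally, couple this process with the stationary solution associated with the stationary extension, using the same coefficients and noise for $t \geq 1$. Their difference tends to zero by \eqref{Contract}, which proves (ii).
\end{proof}

To conclude the proof of Theorem \ref{ThmTwin}, use Proposition \ref{PropNull} to choose admissible functions whose images under $\Delta(\cdot)$ form a basis of $V_m$. Every small $\Delta \in V_m$ is the image of a linear combination of them with small coefficients, to which Proposition \ref{PropGlue} applies. \qed

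\subsection{Proof of Theorem \ref{ThmDep}}

Let $h$ be given by Proposition \ref{PropNull}. It suffices to build an admissible $\widetilde{h}$ with $\Delta(\widetilde{h}) = \Delta(h)$ that satisfies (e) for $M = \max(m,p)$, since the last paragraph then applies unchanged.

We use the notation of Appendix \ref{AppGap}. The past is read backwards as $b_i = A_{1-i}$, the index $N$ completes its first run of $p$ zero vectors, and $\cT$ is generated by $N$ and $b_1, \ldots, b_N$. Along that run, $X_s = \varepsilon_s$. Hence $\Sigma_0$ is $\cT$-measurable, and $(X_{2-p}, \ldots, X_q)$ is determined by $\cT$, by $A_1, \ldots, A_q$ and by the noise.

Let $h^{(L)}$ be obtained from $h$ by setting $b_i = 0$ for $i > L$, and let $f_L = h^{(L)} - h^{(L-1)}$. For fixed $A_1, \ldots, A_q$, the function $f_L$ belongs to $\cS_L$, and $\Vert f_L \Vert_\infty = O(\rho^{L/p})$ by \eqref{Forget}. Conditions (b) and (c) were proved for every value of $\Sigma$, so $\dE_q f_L = \dE_1 f_L = 0$. With the operators of Lemma \ref{LemGap}, put $\rho_p = (2 C_p)^{-p}$ and
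\begin{equation*}
\widetilde{h} = h^{(0)} + \sum_{L \geq 1} T_L f_L.
\end{equation*}
The term of index $L$ is $O(2^{-L})$ and only depends on the last $L+q$ coefficients, which gives (a). Since $T_L$ acts on the past only, it commutes with $\dE_1$ and $\dE_q$. Thus $\dE_q \widetilde{h} = 0$ and $\dE_1 \widetilde{h} = \dE_1 h^{(0)}$, which gives (b) and (c). By Lemma \ref{LemGap}, the conditional expectation of $\widetilde{h}$ given $\cT$, $A_1, \ldots, A_q$ and the noise is $h$. This gives (d) and $\Delta(\widetilde{h}) = \Delta(h)$.

Finally, let $G \subset (-\infty,q]$ be an interval of $M$ times. If $G \subset (-\infty,0]$, it contains $p$ consecutive times, and (e) holds because every term of $\widetilde{h}$ is linked. If $1 \in G$, then (e) follows from (c). Otherwise $G \subset [2,q]$, which forces $G = [2,q]$ as $M \geq m$, and (e) follows from (b). \qed

\subsection{Proofs of Corollaries \ref{CorSharp} and \ref{CorEst}}

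Parts (i) and (ii) of Corollary \ref{CorSharp} follow from Proposition \ref{PropUpper} and the two theorems, taking for $\mu$ the even mixture of the point mass at zero and the uniform law on a small ball centered at zero. For $p=1$, we use a trimmed ratio, as in \cite{GP12}. Since $X_0 \neq 0$ a.s.,
\begin{equation*}
\dE\Big[ \frac{X_1}{X_0}\, \ind_{\{ \vert X_0 \vert > \delta \}} \Big] = \dE[A_1\, \ind_{\{ \vert X_0 \vert > \delta \}}] \longrightarrow \theta \qquad (\delta \to 0).
\end{equation*}
One observation is not enough, because the constant coefficients $\rho$ and $-\rho$ give the same marginal law.

For Corollary \ref{CorEst}, the expected criterion and the integrability of its envelope are the same in both models. Both are ergodic, so the empirical criterion converges a.s.\ to its expectation, uniformly on the compact parameter set \cite{Rao62}. This continuous limit has the unique minimizer $\vartheta^0$, whence $\widehat{\vartheta}_n \to \vartheta^0$ a.s. \qed

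\appendix

\section{Some differential identities}
\label{AppOp}

Fix $\Sigma \in \cK$, let $\Phi_0 \sim \cN(0,\Sigma)$, and run \eqref{RCAR} with deterministic coefficients $a_1, \ldots, a_q$. Write $y = (x_0, \ldots, x_{2-p})^T$. Given these values, $X_{1-p}$ has law $\cN(\kappa^T y, \omega)$, where $\kappa$ and $\omega > 0$ are smooth functions of $\Sigma$. Split $a_1 = (\alpha, \beta)$, with $\alpha \in \dR^{p-1}$ and $\beta = a_{p,1}$, and assume that $\beta \neq 0$. The conditional density $g_1$ of $X_1$ is Gaussian with mean $r^T y$ and variance $v$, where
\begin{equation*}
r = \alpha + \beta \kappa \qquad \text{and} \qquad v = 1 + \beta^2 \omega.
\end{equation*}
The later steps do not involve $X_{1-p}$. The conditional density of $(X_1, \ldots, X_s)$ is therefore
\begin{equation*}
g_s = g_{s-1}\, \varphi(e_s), \qquad e_s = x_s - \sum_{j=1}^p a_{j,s}\, x_{s-j} \qquad (s \geq 2).
\end{equation*}
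Define the impulse responses by $\pi_s = 0$ for $s \leq 0$, $\pi_1 = 1$ and $\pi_s = \sum_j a_{j,s}\, \pi_{s-j}$ for $s \geq 2$. For $1 \leq s \leq m$, set
\begin{equation*}
d_s = 2^{m-s+1}, \qquad K_s = \frac{\partial_{x_1}^{d_1} g_1}{g_1}\, \prod_{i=2}^s x_{i-1}^{d_i} \qquad \text{and} \qquad \Gamma = d_1!\, \prod_{i=2}^m \pi_{i-1}^{d_i}.
\end{equation*}

\begin{lem}
\label{LemOp}
For $2-p \leq i,j \leq m$, there is a linear differential operator $\sP_{i,j}$ in $(a_1, \ldots, a_m)$, not depending on the observations, such that
\begin{equation}
\label{Mass}
\sP_{i,j}\, g_m = x_i\, x_j\, K_m\, g_m \qquad \text{and} \qquad \sP_{i,j}\, 1 = \Gamma\, \pi_i\, \pi_j.
\end{equation}
It is a finite sum of products $\sD\, \sR$. Here $\sD$ acts on $(a_2, \ldots, a_m)$ and its coefficients are polynomials in these variables alone, while $\sR$ acts on $a_1$, its coefficients are smooth in $(a_1,\Sigma)$ for $\beta \neq 0$, and $\sR 1$ is a numerical constant.
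\end{lem}

\begin{proof}
We prove by induction on $s \leq m$ that, for every monomial $Q$ in $(y, x_1, \ldots, x_s)$ of even degree at most $d_s$, the function $Q K_s g_s$ is the image of $g_s$ under an operator of the stated form in $(a_1, \ldots, a_s)$.

For $s=1$, write $\partial = \partial_{x_1}$. The heat equation $\partial_v g_1 = \frac{1}{2}\, \partial^2 g_1$ and the chain rule give
\begin{equation*}
y_i\, \partial g_1 = -\partial_{\alpha_i} g_1 \qquad \text{and} \qquad \partial^2 g_1 = \frac{1}{\beta \omega}\, (\partial_\beta - \kappa^T \nabla_\alpha)\, g_1.
\end{equation*}
The operators on the right commute with $\partial$ and with multiplication by $y_i$. So, for a multi-index $J$, the function $y^J \partial^l g_1$ is the image of $g_1$ under an operator in $a_1$ whenever its \emph{excess} $l - \vert J \vert$ is even and nonnegative. Differentiating $x_1 g_1 = (r^T y)\, g_1 - v\, \partial g_1$ a number $l$ of times, we get
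\begin{equation*}
x_1\, \partial^l g_1 = (r^T y)\, \partial^l g_1 - v\, \partial^{l+1} g_1 - l\, \partial^{l-1} g_1.
\end{equation*}
Multiplication by $x_1$ or by $y_i$ thus changes the excess of each term by $\pm 1$. Since $K_1 g_1$ has excess $d_1$, every term of $Q K_1 g_1$ has an even nonnegative excess. Hence $Q K_1 g_1 = \sR g_1$ for some operator $\sR$. Integrating in $x_1$ gives $\sR 1 = \int Q\, \partial^{d_1} g_1\, \mathrm{d}x_1$, which is $d_1!$ if $Q = x_1^{d_1}$ and zero otherwise.

For $s \geq 2$, substitute $x_s = e_s + \sum_j a_{j,s}\, x_{s-j}$ in $Q$ and expand in the Hermite polynomials $\mathrm{He}_l$, defined by $\varphi^{(l)} = (-1)^l\, \mathrm{He}_l\, \varphi$. This gives $Q = \sum_{l \leq d_s} \mathrm{He}_l(e_s)\, Q_l$, where $Q_l$ is a polynomial in $(y, x_1, \ldots, x_{s-1})$ with coefficients polynomial in $a_s$. The degrees of its monomials are at most $d_s - l$ and have the parity of $l$. Since $\partial_{a_{1,s}}^l \varphi(e_s) = x_{s-1}^l\, \mathrm{He}_l(e_s)\, \varphi(e_s)$,
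\begin{equation*}
Q\, K_s\, g_s = \sum_{l \leq d_s} \big( Q_l\, x_{s-1}^{d_s - l}\, K_{s-1}\, g_{s-1} \big)\, \partial_{a_{1,s}}^l \varphi(e_s).
\end{equation*}
Each monomial of $Q_l\, x_{s-1}^{d_s - l}$ has even degree at most $2 d_s = d_{s-1}$, so the induction hypothesis applies to it. As $g_{s-1}$ does not involve $a_s$, and $\varphi(e_s)$ does not involve $a_1, \ldots, a_{s-1}$, this completes the induction.

Taking $s=m$ and $Q = x_i x_j$ gives the first identity in \eqref{Mass}. Integrate it in $x_1, \ldots, x_m$. The left side becomes $\sP_{i,j} 1$. On the right, the monomial $x_i x_j \prod_{s=2}^m x_{s-1}^{d_s}$ has degree $2 + \sum_{s=2}^m d_s = d_1$. Each $x_s$ is equal to $\pi_s x_1$ plus a linear form in $(y, e_2, \ldots, e_m)$. The conditional expectation of this monomial given $(y,x_1)$ is thus a polynomial in $x_1$ of degree at most $d_1$, in which $x_1^{d_1}$ has coefficient $\pi_i \pi_j \prod_{s=2}^m \pi_{s-1}^{d_s}$. Integration against $\partial^{d_1} g_1$ returns $d_1!$ times this coefficient, which is the second identity.
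\end{proof}

\section{Functions of the past}
\label{AppGap}

Let $b_1, b_2, \ldots$ be i.i.d.\ with law $\mu$, where $\mu(\{0\}) \geq 1/2$. In this section, $\dE_G$ integrates the coordinates $(b_i)_{i \in G}$. Set
\begin{equation*}
N = \inf\{ i \geq p : b_{i-p+1} = \cdots = b_i = 0 \},
\end{equation*}
which is a.s.\ finite, and let $\cT$ be the $\sigma$-field of the sequence stopped at $N$. On $\{N=i\}$, conditioning on $\cT$ amounts to integrating the coordinates beyond $i$. Let $\cS_L$ be the space of bounded measurable functions of $b_1, \ldots, b_L$ which, on each event $\{N=i\}$ with $i \leq L$, only depend on $b_1, \ldots, b_i$. We call a function $f$ \emph{linked} if, for every interval $G$ of $p$ indices, $\dE_G f$ does not depend on $(b_i)_{i > \max G}$. Norms are supremum norms.

\begin{lem}
\label{LemGap}
There are a constant $C_p \geq 1$, depending only on $p$, and linear operators $T_L$ on $\cS_L$ such that $T_L f$ is a linked function of $b_1, \ldots, b_L$ with
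\begin{equation*}
\dE[T_L f \mid \cT] = f \qquad \text{and} \qquad \Vert T_L f \Vert \leq C_p^{\,L}\, \Vert f \Vert.
\end{equation*}
\end{lem}

\begin{proof}
Let $\Pi_i f = \mu(\{0\})^{-1}\, \ind_{\{ b_i = 0 \}}\, \dE_i f$ and $\Pi_G = \prod_{i \in G} \Pi_i$. These operators commute, $\dE_G \Pi_G = \dE_G$, and $\Vert \Pi_G \Vert \leq 2^{\vert G \vert}$. For $f \in \cS_L$, define
\begin{equation*}
U_L f = \prod_G (I - \Pi_G)\, f,
\end{equation*}
where the product runs over the intervals of $p$ indices contained in $[1, L-1]$. For these intervals, $\dE_G U_L f = 0$. For the other intervals of $p$ indices, $\max G \geq L$. Hence $U_L f$ is linked. Moreover, $\Vert U_L \Vert \leq (1+2^p)^L$.

Consider the error $f' = f - \dE[U_L f \mid \cT]$. When the product defining $U_L$ is expanded, a term containing $\Pi_G$ vanishes unless $b_i = 0$ for all $i \in G$, so it vanishes on $\{ N > \max G \}$. There are three cases.
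\begin{itemize}
\item On $\{ N \geq L \}$, we have $U_L f = f$, so $f' = 0$.
\item On $\{ N=i \}$ with $i < L-p$, the conditioning integrates $[i+1,i+p] \subset [1,L-1]$, so $f' = f$.
\item On $\{ N=i \}$ with $L-p \leq i < L$, only the factors with $\max G \geq i$ contribute. There are at most $p$ of them, so $\vert f' \vert \leq c\, \Vert f \Vert$, where $c = 1 + (1+2^p)^p$.
\end{itemize}
It follows that $f' \in \cS_{L-1}$ and $\Vert f' \Vert \leq c\, \Vert f \Vert$. Let $T_0$ be the identity on constants, and set $T_L f = U_L f + T_{L-1} f'$. By induction, $T_L f$ is linked and its conditional expectation given $\cT$ is $f$. Finally, $\Vert T_L \Vert \leq c^L + c\, \Vert T_{L-1} \Vert$, which gives the bound with $C_p = 2c$.
\end{proof}

\end{document}
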